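# The Price of Distributivity: Optimal Admission of Incomplete Data into Bayesian Decision Support Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision support system can delegate inference to separate panels of experts as long as their parameters remain independent. Missing or delayed observations usually destroy this independence. We study protocols that process such observations before admitting them, and determine the best trade-off between decision loss and the dependence left between panels, measured by relative entropy. For jointly Gaussian dynamic systems with quadratic losses, every causal protocol is dominated by a randomly selected linear Gaussian one. For smooth identifiable parametric models with independent, identically distributed records and locally quadratic regret, we find the exact large sample trade-off. Its endpoint, the price of complete distributivity, is given by a semidefinite program in the Fisher information. A protocol that reads a random number of records attains this endpoint while keeping the panels exactly independent under any independent priors. In a simple example, no protocol with a fixed number of records can do so.

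*Keywords:* Bayesian decision theory; decision support systems; likelihood separation; missing data; Gaussian extremal inequalities; Bernoulli factories.

## 1. Introduction

A center responding to a nuclear accident cannot rely on one group of experts. Emissions, deposition and health effects are assessed by different panels, each with its own model. Leonelli and Smith (2015) proposed joining such models into an *integrating decision support system* (IDSS), in which a supraBayesian (SB) assembles expected utilities from messages supplied by the panels. This requires the system to be *distributed*: the product of the panels' beliefs must be the belief of a single coherent agent.

Complete data preserve this property and incomplete data generally do not (Spiegelhalter and Lauritzen 1990). If a deposition reading is late but a downstream health reading has arrived, the parameters of two panels become dependent. Leonelli and Smith single this out as the critical limitation of their methodology. They suggest either admitting only a suitably ordered subset of the data, or accepting approximate distributivity. Smith et al. (2015) give sufficient conditions under which admitted evidence keeps a system coherent. This leaves open how much must be sacrificed, and what the best admission rule is.

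Here we treat both suggestions as one optimization problem. The SB may release any randomized function of the data. We measure the resulting decision loss and the dependence that remains between panels. Theorem 1 solves this problem at every finite horizon for Gaussian systems with quadratic losses. Theorem 2 solves it to first order for regular identifiable models with independent, identically distributed records and locally quadratic regret. If $I$ is the Fisher information of a record and $W$ is the curvature of the regret, the familiar constant $\operatorname{tr}(WI^{-1})$ is replaced, in a distributed system, by

$$\inf\{\operatorname{tr}(WC):\ C\succeq I^{-1},\ C \text{ block diagonal}\}.$$

No protocol with vanishing dependence does better, and a sequential protocol achieves this with no dependence at all.

Several ingredients have earlier sources. Boyen and Koller (1998) bound the error of projecting a filter onto product form. Block diagonal upper bounds on a covariance serve as conservative approximations in filtering (Julier and Uhlmann 1997, Julier 2003). For us the announced distribution is to be a true posterior, and we need optimality over all protocols. The Gaussian construction in Section 3.1 is essentially that of Tamura (2018) and Sayin et al. (2019) in information design, where Jia et al. (2026) also compare product and joint signals. Our converse uses the rotation method of Lieb (1990) and Geng and Nair (2014). Exactness comes from a Bernoulli factory (Keane and O'Brien 1994, Nacu and Peres 2005), and our Lemma 2 is a variant of constructions of Holtz et al. (2011) and Koskela et al. (2025). Li and Liu (2026) study exact sequential reproduction of a given experiment over finitely many states.

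Section 2 defines the problem and Section 3 presents its solution. Section 4 gives two illustrations. The theorems are proved in the appendices.

## 2. Admission protocols

### 2.1. The panels

Panel $G_i$, $i=1,\dots,n$, oversees a finite dimensional parameter $\theta_i$, which may be the whole trajectory of a dynamic state. Write $\theta=(\theta_1,\dots,\theta_n)\in\mathbb R^d$. Matrix blocks always refer to this partition, and $\succeq$ is the positive semidefinite order.

**Structural Assumption 1 (Prior independence).** *The parameters $\theta_1,\dots,\theta_n$ are independent under the prior.*

**Definition 1.** *A **protocol** computes a signal $S$, with values in a standard Borel space, from the data and from independent auxiliary randomness. The IDSS conditions on $S$ alone. The protocol is **separable** if the density of $S$ given $\theta$ has the form $\prod_i g_i(s,\theta_i)$.*

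Discarding observations is one kind of protocol. Under a separable protocol each panel multiplies its own prior by its own factor $g_i$. The product of the results is the exact posterior given $S$, whichever independent priors the panels hold.

### 2.2. Residual dependence

**Definition 2.** *The **dependence** of a distribution $\mu$ with panel marginals $\mu_i$ is*

$$\mathcal D(\mu)=\mathrm{KL}(\mu\,\|\,\mu_1\otimes\dots\otimes\mu_n).$$

*We write $\mathcal D(\theta\mid S)$ for the expected dependence of the posterior given $S$.*

The system is distributed exactly when $\mathcal D(\theta\mid S)=0$. More generally, suppose a utility takes values in $[0,1]$ and its score is computed as if the panels were independent. By Pinsker's inequality the mean absolute error is at most $\sqrt{\mathcal D(\theta\mid S)/2}$. A normal distribution with covariance $C$ has dependence

$$\delta(C)=\tfrac12\log\frac{\prod_i\det C_{ii}}{\det C}.$$

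## 3. The optimal protocols

### 3.1. The dynamic Gaussian case

Let $X_t$ contain everything that reaches the SB at time $t=1,\dots,T$, including late readings, and let $X^t=(X_1,\dots,X_t)$. A protocol is *causal* if its release $S_t$ at time $t$ uses only $X^t$ and the auxiliary randomness.

**Structural Assumption 2 (Gaussian system).** *The vector $(\theta,X^T)$ is jointly Gaussian, with a law unaffected by decisions. The matrices $\Sigma_0=\operatorname{Cov}(\theta)$ and $\Sigma_t=\operatorname{Cov}(\theta\mid X^t)$ are positive definite.*

Any fixed pattern of delays and omissions is allowed. For a causal protocol put

$$K_t=\mathbb E\operatorname{Cov}(\theta\mid S^t),\qquad D_t=\mathcal D(\theta\mid S^t).$$

Under a quadratic loss with weight matrix $W_t\succeq0$, the Bayes loss at time $t$ is $\operatorname{tr}(W_tK_t)$.

**Definition 3.** *A **ladder** is a sequence of matrices $\Sigma_0=C_0\succeq C_1\succeq\dots\succeq C_T$ with $C_t\succeq\Sigma_t$ for all $t$.*

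> **Algorithm 3.1: Gaussian release along a ladder**
>
> Set $S_0=\mathbb E\theta$. For $t=1,\dots,T$:
>
> 1. Compute $M_t=\mathbb E(\theta\mid X^t)$, $Q=C_{t-1}-\Sigma_t$ and $\Delta=C_{t-1}-C_t$.
> 2. Draw $e_t\sim\mathcal N(0,\Delta-\Delta Q^+\Delta)$, where $Q^+$ is the pseudoinverse.
> 3. Release $S_t=S_{t-1}+\Delta Q^+(M_t-S_{t-1})+e_t$.

**Theorem 1.** *Under Structural Assumptions 1 and 2:*

*(a) Algorithm 3.1 gives $\theta\mid S^t\sim\mathcal N(S_t,C_t)$ for all $t$.*

*(b) For all $W_t\succeq0$ and $\lambda_t\in[0,\infty)$, with the convention $0\cdot\infty=0$,*

$$\min_{\text{causal protocols}}\ \sum_t\{\operatorname{tr}(W_tK_t)+\lambda_tD_t\}=\min_{\text{ladders}}\ \sum_t\{\operatorname{tr}(W_tC_t)+\lambda_t\delta(C_t)\}.\tag{1}$$

*(c) For every causal protocol there is a random ladder, with finitely many values, such that $\mathbb EC_t\preceq K_t$ and $\mathbb E\delta(C_t)\le D_t$ for all $t$. If every $D_t$ is zero, then $(K_t)$ is itself a block diagonal ladder.*

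The proof is in Appendix A.

The SB therefore loses nothing by drawing a ladder, announcing it, and running Algorithm 3.1. The best exactly distributed system solves a semidefinite program over block diagonal ladders. That case follows from second moments alone. The main content of the theorem is that no nonlinear protocol, such as rounding or selective reporting, helps at any positive tolerance either.

### 3.2. The general regular case

Missing inputs usually make a network non-Gaussian. We now let the SB read a stream of records $X_1,X_2,\dots$, each a partially observed replicate of the system.

**Structural Assumption 3 (Regular records).** *The prior $\pi$ has a positive continuous density on $\Theta=\prod_i\Theta_i$, where each $\Theta_i$ is compact and convex with nonempty interior. Given $\theta$, the records are independent with common law $P_\theta$ on a standard Borel space. On an open set containing $\Theta$:*

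- *the laws $P_\theta$ are distinct and mutually absolutely continuous;*
- *the model is differentiable in quadratic mean, with nonsingular Fisher information $I(\theta)$;*
- *$\theta\mapsto P_\theta(A)$ is infinitely differentiable for every measurable $A$.*

No record needs to be complete. Let $L(\theta,a)$ be the utility lost by taking decision $a\in\mathbb R^k$ instead of the best decision for $\theta$.

**Structural Assumption 4 (Locally quadratic regret).** *There are a smooth Lipschitz map $m:\mathbb R^d\to\mathbb R^k$, a continuous positive definite matrix $H(\theta)$ and constants $c,c'>0$ such that, with $u=a-m(\theta)$,*

$$c\min(1,|u|^2)\le L(\theta,a)\le c'|u|^2,\qquad L(\theta,a)=u^\top H(\theta)u+o(|u|^2)\ \text{ as }u\to0,$$

*uniformly on $\Theta$. We put $W=\dot m^\top H\dot m$, where $\dot m$ is the Jacobian.*

The matrix $W$ may be singular, as it is when only a few policy scores matter. Define the **price function**

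$$v_\lambda(\theta)=\inf_{C\succeq I(\theta)^{-1}}\{\operatorname{tr}(W(\theta)C)+\lambda\,\delta(C)\},\qquad0\le\lambda\le\infty.\tag{2}$$

For $\lambda=\infty$ this means the infimum of $\operatorname{tr}(WC)$ over block diagonal $C\succeq I^{-1}$.

A protocol now reads records up to a stopping time that is almost surely finite under every $\theta\in\Theta$. Consider protocols indexed by $N$, with stopping times $\tau_N$, signals $S_N$ and decisions $a_N(S_N)$. They are *within budget* if $\mathbb P(\tau_N>N)\to0$. Their scaled regret and dependence are

$$R_N=N\,\mathbb EL(\theta,a_N),\qquad D_N=\mathcal D(\theta\mid S_N).$$

Probabilities and expectations here include the prior.

The optimal protocols have the following form. Appendix C specifies each step.

> **Algorithm 3.2: Exact release**
>
> 1. Release a coarse random label $B$ that has a separable likelihood and locates $\theta$ approximately. Look up a matrix $C_B$ that nearly solves (2) there.
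> 2. Compute a nearly efficient estimate from fresh records. Add Gaussian noise to raise its covariance to about $C_B/N$, then a little logistic noise.
> 3. Accept the result with a probability close to one, chosen to cancel the error of the normal approximation exactly. Release it if accepted, and otherwise return to step 2.

The probabilities in steps 1 and 3 depend on the unknown $\theta$. The SB cannot evaluate them, but she can generate events having those probabilities from further records.

**Theorem 2.** *Under Structural Assumptions 1, 3 and 4:*

*(a) Every sequence of protocols within budget satisfies*

$$\liminf_N\,(R_N+\lambda D_N)\ge\int v_\lambda\,d\pi\qquad\text{for all }\lambda\in[0,\infty).$$

*If $D_N\to0$, then $\liminf_NR_N\ge\int v_\infty\,d\pi$.*

*(b) For each finite $\lambda$, some sequence within budget has $R_N+\lambda D_N\to\int v_\lambda\,d\pi$.*

*(c) Some sequence of **separable** protocols within budget has $R_N\to\int v_\infty\,d\pi$.*

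*The sequences in (b) and (c) also satisfy $\mathbb E\tau_N\le(1+o(1))N$.*

Part (a) is proved in Appendix B, and parts (b) and (c) in Appendix C.

In (c) only the optimality is asymptotic. Distributivity is exact for every $N$, and to first order it costs no more than the weaker demand $D_N\to0$.

### 3.3. The size of the price

Fix $\theta$ and write $\Sigma=I^{-1}$. An unrestricted SB attains $v_0=\operatorname{tr}(W\Sigma)$.

**Proposition 1.**

*(a) $v_\infty=\max\{\operatorname{tr}(W'\Sigma):W'\succeq0,\ W'_{ii}=W_{ii}\text{ for all }i\}$. For two panels, with $\|\cdot\|_*$ the nuclear norm,*

$$v_\infty=\operatorname{tr}(W_{11}\Sigma_{11})+\operatorname{tr}(W_{22}\Sigma_{22})+2\|W_{11}^{1/2}\Sigma_{12}W_{22}^{1/2}\|_*.$$

*(b) If $W$ is block diagonal, then $v_\infty\le n\,v_0$. The factor $n$ cannot be improved.*

*(c) Suppose complete records follow a regular directed acyclic graphical model in which $\theta_i$ parametrizes node $i$ given its parents. Suppose values are missing completely at random, and each node is observed together with its parents with probability at least $q>0$. Then $v_\infty\le v_0/q$.*

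*Proof.* Part (a) is semidefinite duality, the primal problem being strictly feasible. For two panels the feasible off-diagonal blocks are $W_{11}^{1/2}UW_{22}^{1/2}$ with operator norm $\|U\|\le1$, which gives the formula.

For (b), use $\Sigma\preceq n\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{nn})$. For sharpness take scalar panels, $W=\mathrm{Id}$, $\Sigma=\mathbf 1\mathbf 1^\top+\varepsilon\,\mathrm{Id}$ and $W'=\mathbf 1\mathbf 1^\top$.

For (c), the complete data scores $s_i$ are martingale differences, so the complete information $J$ is block diagonal. Let $U_i=s_i$ if node $i$ and its parents are observed, an event of probability $q_i$, and let $U_i=0$ otherwise. Then $U$ is a function of the record. Both its covariance and its covariance with the observed score equal $\operatorname{diag}(q_iJ_{ii})$. Taking the covariance of the observed score minus $U$ gives $I\succeq\operatorname{diag}(q_iJ_{ii})\succeq qJ$. Since also $I\preceq J$, the choice $C=J^{-1}/q$ proves the claim. ∎

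By (a), a distributed system pays what the unrestricted SB would pay under the worst utility that agrees with the true one on each panel separately. For (c), take a chain whose readings are lost independently with probability $\gamma$. Keeping only readings whose ancestors are all observed leaves panel $i$ a fraction $(1-\gamma)^i$ of the records. The optimal protocol loses at most a factor $(1-\gamma)^{-2}$, whatever the length of the chain.

Identifiability cannot be dropped from Theorem 2. When two parameter values are confounded, every panel loses the corresponding distinction.

**Proposition 2.** *Let the laws $P_\theta$ on a product space $\Theta$ be mutually absolutely continuous, and suppose $P_\theta=P_{\theta'}$. Then every separable protocol has $g_i(S,\theta_i)=g_i(S,\theta_i')$ almost surely, for each $i$.*

*Proof.* We use the cut and paste argument of Bar-Yossef et al. (2004). Let $g_\theta$ be the density of $S$, and put $\alpha=(\theta_i,\theta'_{-i})$ and $\beta=(\theta_i',\theta_{-i})$. Then $g_\alpha g_\beta=g_\theta g_{\theta'}=g_\theta^2$, so $\int\sqrt{g_\alpha g_\beta}=1$. This forces $g_\alpha=g_\beta=g_\theta$. The laws of $S$ are mutually absolutely continuous because the stopping time is finite. We may therefore cancel the common factors in $g_\beta=g_\theta$. ∎

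## 4. The protocols in practice

### 4.1. A delayed deposition reading

Let contamination and intake satisfy $Y(1)=\theta_1+e_1$ and $Y(2)=Y(1)+\theta_2+e_2$, with parameters and errors independent and standard normal. One site reports both readings. At a second site only $Y(2)$ has arrived. Then

$$\Sigma_1=\frac1{12}\begin{pmatrix}5&-1\\-1&5\end{pmatrix}.$$

By Theorem 1, a distributed system can attain the variances $(c_1,c_2)$ exactly when $5/12\le c_i\le1$ and $(c_1-5/12)(c_2-5/12)\ge1/144$. Discarding the second site gives $(1/2,1/2)$.

If the urgent decision concerns $\theta_2$ alone, the optimum is $(1,3/7)$. This recovers six sevenths of the gap between discarding and the unrestricted variance $5/12$. It does so by temporarily withholding a valid reading from the first panel. When the late reading arrives, $\Sigma_2=\mathrm{Id}/3$ continues the ladder, so no lasting loss is incurred.

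### 4.2. Two unlinked surveys

A person is exposed with probability $\alpha$, overseen by $G_1$. An exposed person falls ill with probability $\beta$, overseen by $G_2$, and nobody else falls ill. With equal probability a record reports either exposure alone or illness alone. Let $\Theta$ be a rectangle in $(0,1)^2$.

At $\alpha=\beta=1/2$, with $W=\mathrm{Id}$,

$$I^{-1}=\begin{pmatrix}1/2&-1/2\\-1/2&2\end{pmatrix},\qquad v_0=\frac52,\qquad v_\infty=\frac72.$$

The optimal matrix is $C=\operatorname{diag}(1,5/2)$, obtained by adding one common error of variance $1/(2N)$ to both estimates. Exact distributivity thus raises the regret by 40 per cent at this point. Without a random stopping time, the second panel could learn nothing.

**Proposition 3.** *In this model, the output of any separable protocol that reads a bounded number of records has a law that does not depend on $\beta$.*

*Proof.* There are finitely many data sets. The output density $F_s(\alpha,\beta)$ can therefore be taken to be a nonzero, nonnegative combination of terms $\alpha^i(1-\alpha)^j(\alpha\beta)^k(1-\alpha\beta)^l$ of bounded degree. Separability at the rational points of $\Theta$ gives a polynomial identity $F_s=f_s(\alpha)g_s(\beta)$ for almost every $s$.

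Now $F_s>0$ whenever $0<\alpha<1$ and $0<\alpha\beta<1$. Since $\alpha$ may be arbitrarily small, we can take $f_s>0$ on $(0,1)$ and $g_s>0$ on $(0,\infty)$. Hence $g_s$ has a positive leading coefficient. Let $r$ be the largest degree of $g_s$ that occurs with positive probability. The coefficient of $\beta^r$ in the polynomial identity $\int F_s\,ds=1$ is then positive, so $r=0$. ∎

## 5. Discussion

In the settings above, the choice between discarding data and tolerating dependence has an optimal answer. The SB should release a noisy estimate, with the noise chosen by (1) or (2). The panels then update as they would from any other evidence.

There are four limitations. First, the protocol is run centrally and uses the joint sampling model. The panels' updating stays local, but we claim no computational efficiency for step 3 of Algorithm 3.2. Second, coherence is relative to the released signal, so the stopping time must be withheld like any discarded reading. Third, Theorem 2 concerns one decision in a fixed finite dimensional model as the number of records grows. Fourth, the losses are quadratic or locally quadratic. We do not claim that Gaussian releases are optimal for every utility, and the exact price for a choice between finitely many policies is not determined here.

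## Appendix A. Proof of Theorem 1

We use the following standard consequences of the properties of relative entropy. The dependence $\mathcal D(\mu)$ is the minimum of $\mathrm{KL}(\mu\|\nu)$ over product measures $\nu$. It is additive over independent copies and invariant under bijections applied panel by panel. It does not increase when independent noise is added to each panel, and it is weakly lower semicontinuous.

**Lemma 1.** *If panel $i$ owns the pair $(A_i,B_i)$, then*

$$\mathcal D((A,B)\mid S)\ge\mathcal D(A\mid S)+\mathcal D(B\mid S,A).$$

*Proof.* Condition on $S$. By the chain rule, the dependence of $(A,B)$ equals that of $A$ plus $\mathbb E\,\mathrm{KL}(P_{B\mid A}\|\bigotimes_iP_{B_i\mid A_i})$. The second argument is a product measure. ∎

**Part (a).** We argue by induction on $t$. The residual $\theta-M_t$ is independent of $X^t$ and of the auxiliary randomness. Given $S^{t-1}$, the vector $M_t-S_{t-1}$ is therefore $\mathcal N(0,Q)$. Since $0\preceq\Delta\preceq Q$, we have $\Delta Q^+Q=\Delta$ and $\Delta Q^+\Delta\preceq\Delta$. So the increment $S_t-S_{t-1}$ has conditional covariance $\Delta$, and its conditional covariance with $\theta$ is also $\Delta$. Hence $\theta-S_t$ is independent of $S^t$, with covariance $C_{t-1}-\Delta=C_t$.

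**Part (b).** Center the model. By the law of total covariance, $(K_t)$ is a ladder for every causal protocol. Let $\Phi$ be the objective on the left of (1) and $\Phi^*$ its infimum. The set of ladders is compact, so by (a) it suffices to find a ladder with objective at most $\Phi^*$.

For each integer $k$, choose a protocol with $\Phi\le\Phi^*+k^{-2}$. Run it on $k$ independent copies $(\theta^{(j)},X^{(j)})$ of the model, and let $\mathbf S_t$ collect the $k$ releases at time $t$. Transform the copies by a $k\times k$ orthogonal matrix whose first row has all entries $k^{-1/2}$. The results $(\tilde\theta^{(j)},\tilde X^{(j)})$ are again independent copies of the Gaussian model.

For each $j$, consider releasing $\tilde\theta^{(1)},\dots,\tilde\theta^{(j-1)}$ at the start and $\mathbf S_t$ at time $t$. This is a causal protocol for the $j$th transformed copy, with the other transformed copies acting as auxiliary randomness. Denote its quantities by $K_t^{(j)}$, $D_t^{(j)}$ and $\Phi^{(j)}$.

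The original copies are independent given $\mathbf S^t$. Hence $K_t^{(1)}=K_t$ and $K_t^{(j)}\preceq K_t$. The transformation is a bijection of each panel's $k$ parameters, so Lemma 1 gives $kD_t\ge\sum_jD_t^{(j)}$. Therefore

$$k\Phi\ge\sum_j\Phi^{(j)}\ge\Phi^{(1)}+(k-1)\Phi^*,\qquad\text{so that}\qquad\Phi^{(1)}\le\Phi^*+1/k.\tag{A.1}$$

Let $k\to\infty$ along a subsequence on which the ladders $(K_t)$ converge to a ladder $(C_t)$. Given $\mathbf S^t$, the vector $\tilde\theta^{(1)}$ is a normalized sum of $k$ independent vectors. Although the protocol varies with $k$, we always have

$$\mathbb E|\theta-\mathbb E(\theta\mid S^t)|^4\le16\,\mathbb E|\theta|^4.$$

So the conditional covariance of the sum is $K_t+O_P(k^{-1/2})$, and the sum of the conditional third absolute moments of its centered terms is $O_P(k^{-1/2})$. By Lyapunov's theorem its centered conditional law converges weakly, in probability, to $\mathcal N(0,C_t)$. Lower semicontinuity and Fatou's lemma give $\liminf D_t^{(1)}\ge\delta(C_t)$. By (A.1), the ladder $(C_t)$ has objective at most $\Phi^*$.

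**Part (c).** Omit any coordinate with $D_t=\infty$. The points $(C_t,\delta(C_t))_{t\le T}$ given by ladders form a compact set. Add to its convex hull the cone of positive semidefinite matrices and nonnegative scalars. The result is closed and convex. If $(K_t,D_t)_{t\le T}$ lay outside it, a strictly separating functional would have coefficients $W_t\succeq0$ and $\lambda_t\ge0$, contradicting (b). Finally, $D_t=0$ makes the posterior a product almost surely, so $K_t$ is block diagonal. ∎

## Appendix B. Proof of Theorem 2(a)

We localize the prior, pass to a Gaussian limit, and apply Theorem 1. Work along a subsequence realizing the lower limit.

**Localization.** Fix $\sigma>0$ and reveal additionally $Z=\theta+\sigma N^{-1/2}\xi$, where $\xi$ is standard normal and independent of everything else. The blocks of $\xi$ are independent, so Lemma 1 gives

$$D_N=\mathcal D((Z,\theta)\mid S_N)\ge\mathcal D(\theta\mid S_N,Z).\tag{B.1}$$

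At an interior point $z$ of $\Theta$, the density of $Z$ tends to that of $\pi$. Given $Z=z$, the law of $h=\sqrt N(\theta-z)$ tends in total variation to $\mathcal N(0,\sigma^2\mathrm{Id})$. After passing to a further subsequence, $\mathbb P(\tau_N>N\mid Z=z)\to0$ for almost every $z$. If $D_N\to0$, we may likewise assume that the dependence conditional on $Z=z$ tends to zero. Fix such a $z$, condition on $Z=z$, and put

$$\Sigma^\sigma=(I(z)+\sigma^{-2}\mathrm{Id})^{-1}.$$

**The Gaussian limit.** By local asymptotic normality (van der Vaart 1998, Theorem 7.2), the log likelihood ratio of $z+h/\sqrt N$ against $z$, based on $X^N$, is

$$h^\top V_N-\tfrac12h^\top I(z)h+o_P(1),$$

where $V_N$ is tight and the two laws are mutually contiguous. Contiguity makes the likelihood ratios uniformly integrable. On each event $\{|V_N|\le R\}$ their approximation thus holds in $L^1$ for every $h$, and dominated convergence integrates it against the prior of $h$. The complement has small probability for large $R$.

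Consequently the law of $(h,X^N)$ is within $o(1)$, in total variation, of that of $(\Sigma^\sigma V_N+G,X^N)$. Here $G\sim\mathcal N(0,\Sigma^\sigma)$ is independent of $X^N$.

Let $\mu_N$ be the posterior of $h$ given $S_N$. Outside an event of vanishing probability, $S_N$ is a randomized function of $X^N$. So $\mu_N$ is within $o_P(1)$, in total variation, of the set of convolutions $\nu*\mathcal N(0,\Sigma^\sigma)$. This set is weakly closed.

The mean measures of the $\mu_N$ converge, so these random measures form a tight sequence. Every limit in distribution has the form $\mu=\nu*\mathcal N(0,\Sigma^\sigma)$, with $\nu$ random and $\mathbb E\mu=\mathcal N(0,\sigma^2\mathrm{Id})$. Characteristic functions then give $\mathbb E\nu=\mathcal N(0,\sigma^2\mathrm{Id}-\Sigma^\sigma)$.

Draw $\nu$, then $X\sim\nu$, and put $h=X+G$ with $G$ independent. The pair $(h,X)$ is a Gaussian model with $T=1$ and $\Sigma_1=\Sigma^\sigma$. The signal $\nu$ is a protocol for this model, and its posterior is $\mu$. Theorem 1 yields

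$$\mathbb E\{\operatorname{tr}(W(z)\operatorname{Cov}\mu)+\lambda\mathcal D(\mu)\}\ge v_\lambda^\sigma(z),\tag{B.2}$$

where $v^\sigma_\lambda$ is (2) with $\Sigma^\sigma$ in place of $I^{-1}$. If $D_N\to0$, lower semicontinuity makes $\mu$ a product almost surely. In that case Theorem 1(c) bounds the first term of (B.2) below by $v_\infty^\sigma(z)$.

**Passing to the limit.** For $R>0$ define

$$\rho_R(\mu)=\inf_b\int\min\{R,\ (b-\dot m(z)h)^\top H(z)(b-\dot m(z)h)\}\,\mu(dh).$$

The integrands are uniformly bounded and uniformly Lipschitz, so $\rho_R$ is weakly continuous. When $\mu$ has finite variance, $\rho_R(\mu)$ increases to $\operatorname{tr}(W(z)\operatorname{Cov}\mu)$ as $R\to\infty$. Indeed, near minimizers $b$ stay bounded and Fatou's lemma applies.

Put $b=\sqrt N(a-m(z))$. By Structural Assumption 4, $NL(z+h/\sqrt N,a)$ is at least the integrand minus $o(1)$, uniformly in $a$ and in bounded $h$. The conditional scaled regret is therefore at least $\mathbb E\rho_R(\mu_N)-o(1)$. Let $N\to\infty$ and then $R\to\infty$, and use the lower semicontinuity of $\mathcal D$. By (B.2), the conditional objective has lower limit at least $v_\lambda^\sigma(z)$.

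Now (B.1) and Fatou's lemma in $z$ give the lower bound $\int v_\lambda^\sigma\,d\pi$. As $\sigma\to\infty$, $\Sigma^\sigma$ increases to $I^{-1}$. Because $\delta$ is scale invariant, $\Sigma^\sigma\succeq(1-\varepsilon)I^{-1}$ implies $v^\sigma_\lambda\ge(1-\varepsilon)v_\lambda$, including for $\lambda=\infty$. Monotone convergence completes the proof. ∎

## Appendix C. Proof of Theorem 2(b) and (c)

### C.1. Reduction to finitely many cells

Take increasing finite partitions that generate the $\sigma$-field of a record, ignoring null cells. The score of a cell label is the conditional expectation of the full score. Hence the Fisher informations $I_j(\theta)$ of the labels are continuous and increase to $I(\theta)$.

By compactness, $I_j$ is nonsingular throughout $\Theta$ for large $j$. The labels then distinguish all sufficiently close pairs of parameters. The remaining pairs form a compact set, so the labels identify $\theta$ on $\Theta$ for all large $j$.

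For such a partition, let $p(\theta)$ be the vector of cell probabilities with one coordinate omitted. Then $\mathcal M=p(\Theta)$ is a compact subset of the open simplex. Put $\Xi(p)=\operatorname{diag}(p)-pp^\top$. Project a tubular neighborhood of $\mathcal M$ onto the model, along directions orthogonal to it in the metric $\Xi^{-1}$, and extend by a cutoff. This gives a smooth map $\psi$ with $\psi(p(\theta))=\theta$ and $\dot\psi=I_j^{-1}\dot p^\top\Xi^{-1}$ on $\mathcal M$. Thus

$$\Gamma:=\dot\psi\,\Xi\,\dot\psi^\top\quad\text{satisfies}\quad\Gamma(p(\theta))=I_j(\theta)^{-1}.$$

### C.2. Two lemmas

**Lemma 2.** *Fix $\kappa>0$ and a neighborhood of $\mathcal M$. Suppose that on this neighborhood $f$ is smooth, $\kappa\le f\le1-\kappa$, and $|\partial^\alpha f|\le\Lambda^{|\alpha|}$ for $1\le|\alpha|\le4$, where $\Lambda\ge1$. Then one procedure generates, for every $p\in\mathcal M$, an event of probability exactly $f(p)$ from $O(\Lambda^2)$ expected records.*

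*Proof.* Blend $f$ with the constant $1/2$ using a fixed cutoff. The bounds then hold on the whole simplex, up to constants. Put

$$g=\tfrac12\operatorname{tr}(\Xi\,\nabla^2f),\qquad F_l=f-g/l.$$

Let $x$ be the empirical frequencies of $2l$ records and $x'$ those of the first $l$. Given $x$, the difference $x'-x$ is symmetric, with covariance $\Xi(x)/(2l-1)$ and fourth moment $O(l^{-2})$. Taylor expansion gives

$$\mathbb E[f(x')\mid x]=f(x)+\frac{g(x)}{2l-1}+O(\Lambda^4/l^2),\qquad\mathbb E[g(x')\mid x]=g(x)+O(\Lambda^4/l).$$

So $E_l(x):=F_{2l}(x)-\mathbb E[F_l(x')\mid x]$, which does not involve $p$, is uniformly $O(\Lambda^4/l^2)$.

Draw $i\ge0$ with probability $q_i=2\cdot3^{-i-1}$. Evaluate $F_{l_0}+E_{2^il_0}/q_i$, using $l_0$ records for the first term and $2^{i+1}l_0$ for the second. If $l_0$ is a sufficiently large multiple of $\Lambda^2$, this number always lies in $[0,1]$. Its expectation telescopes to $\lim_l\mathbb EF_l=f(p)$. Toss a coin with this probability. The expected number of records is $O(l_0)$. ∎

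**Lemma 3.** *Fix $C\succ0$ and $\varepsilon>0$. Let $\zeta=G+\varepsilon\xi$, where $G\sim\mathcal N(0,C)$ and $\xi$ is an independent vector of independent standard logistic variables. For all large $N$ there is a protocol whose output has exactly the law of $\theta+N^{-1/2}\zeta$, for every $\theta\in\Theta$. Uniformly in $\theta$, its stopping time satisfies*

$$\tau/N\to\lambda_{\max}(C^{-1}I_j(\theta)^{-1})\quad\text{in }L^1.$$

*Proof.* Put $r(p)=\lambda_{\max}(C^{-1}\Gamma(p))$. Choose a compact neighborhood $\mathcal M'$ of $\mathcal M$ in the open simplex on which $r\ge r_0>0$.

*The proposal.* Let $x_0$ be the frequencies of $\lceil\sqrt N\rceil$ records. Let $x$ be the frequencies of $N'=\lceil N\max(r(x_0),r_0)\rceil$ fresh records. Set $\hat\theta=\psi(x)+N^{-1/2}G'$, where $G'$ is centered normal with covariance equal to the positive part of $C-(N/N')\Gamma(x)$. Propose $Y=\hat\theta+\varepsilon N^{-1/2}\xi$.

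Since $C\succeq\Gamma(p)/r(p)$, the central limit theorem shows that $U=\sqrt N(\hat\theta-\psi(p))$ converges in law to $\mathcal N(0,C)$, uniformly in $p\in\mathcal M'$. By Hoeffding's inequality, each exponential moment of $|U|$ is uniformly bounded.

*Comparison with the target.* Let $\ell$ be the density of $\varepsilon\xi$ and put $z=\sqrt N(y-\psi(p))$. Up to the common factor $N^{d/2}$, the proposal and target densities at $y$ are

$$A_y(p)=\mathbb E_p\,\ell(z-U),\qquad A_y^*(p)=\mathbb E\,\ell(z-G).$$

Every derivative of $\ell$ is bounded by a constant times $\ell$. The functions $u\mapsto\ell(z-u)/\ell(z)$ are therefore equicontinuous on compact sets and lie between $e^{-c|u|}$ and $e^{c|u|}$. It follows that $A_y$ and $A^*_y$ are both comparable to $\ell(z)$, and that

$$\sup_{y,\ p\in\mathcal M'}|A_y^*(p)/A_y(p)-1|\to0.\tag{C.1}$$

Next, $A_y(p)$ is the expectation of a function of $O(N)$ records, and this function does not involve $p$. Its $L^2$ norm is $O(\ell(z))$. The derivative $\partial^\alpha$ of the multinomial likelihood, divided by that likelihood, has $L^2$ norm $O(N^{|\alpha|/2})$. The Cauchy–Schwarz inequality gives $|\partial^\alpha A_y|=O(N^{|\alpha|/2}\ell(z))$. The same bound holds for $A_y^*$ by the chain rule. Hence the derivatives of $A_y^*/A_y$ up to order five are $O(N^{|\alpha|/2})$.

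Interpolate between these bounds and (C.1) on balls of radius $N^{-1/2}$. We obtain positive numbers $\eta=\eta_N\to0$ with

$$|\partial^\alpha(A_y^*/A_y-1)|\le\eta N^{|\alpha|/2},\qquad|\alpha|\le4,$$

for all $y$, on a smaller fixed neighborhood of $\mathcal M$.

*The correction.* The function $f_y=\tfrac12+(A_y^*/A_y-1)/(4\eta)$ satisfies Lemma 2 with $\kappa=1/4$ and $\Lambda=\sqrt N$. Accept $Y=y$ outright with probability $(1-2\eta)/(1+2\eta)$. Otherwise accept it with probability $f_y(p)$, using fresh records.

The total acceptance probability is $A_y^*/\{(1+2\eta)A_y\}$. Repeating until acceptance therefore gives exactly the target law. Each round succeeds with probability $1/(1+2\eta)$, and calls Lemma 2, at expected cost $O(N)$, with probability at most $4\eta$. All work beyond the first proposal thus uses $o(N)$ records in expectation. The first proposal uses $N(r(p)+o(1))$ records in $L^1$. ∎

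### C.3. Completion of the proof

Fix $\lambda\in[0,\infty]$ and $\varepsilon>0$. When $\lambda=\infty$, use only block diagonal matrices below and omit the dependence terms. Write $F(C,\theta)=\operatorname{tr}(W(\theta)C)+\lambda\delta(C)$.

**Choice of matrices.** The infimum in (2) is unchanged if $C$ ranges over a fixed countable dense set and is required to satisfy $C\succ I(\theta)^{-1}$. A large multiple of the identity is feasible throughout $\Theta$. By dominated convergence there is therefore a measurable $C(\theta)\succ I(\theta)^{-1}$, taking finitely many values, with

$$\int F(C(\theta),\theta)\,d\pi\le\int v_\lambda\,d\pi+\varepsilon.$$

**The label.** Partition $\mathbb R^d$ into a finite grid of boxes $b$, and assign to each box one of these values, $C_b$. Let $w_b(\theta)$ be the probability that $\theta$, plus small isotropic Gaussian noise, falls in box $b$. These weights are smooth, positive and separable, and they sum to one.

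Generate a label $B$ with $\mathbb P_\theta(B=b)=w_b(\theta)$ as follows. Choose $b$ uniformly, accept it with probability $w_b(\psi(p))/2$ by Lemma 2, and repeat until acceptance. The expected cost is finite and does not depend on $N$.

Measurable sets can be approximated by unions of boxes, and $I_j\uparrow I$. We can therefore choose the grid, the assignment, the noise and $j$ so that the event

$$C_B=C(\theta)\succ I_j(\theta)^{-1}\tag{C.2}$$

has probability as close to one as we wish. Both $F(C_b,\theta)$ and $\lambda_{\max}(C_b^{-1}I_j^{-1})$ have bounds independent of these last choices, for $j$ large. So we may arrange that the complement of (C.2) has probability at most $\varepsilon$, and contributes at most $\varepsilon$ to the expectation of each.

**The signal.** Apply Lemma 3 to fresh records with $C=C_B$, obtaining $Y$, and release $S=(B,Y)$. If all $C_b$ are block diagonal, the noise $\zeta$ has independent blocks given $B$. The protocol is then exactly separable.

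On the event (C.2), the limit of $\tau/N$ is less than one. Hence

$$\limsup_N\mathbb P(\tau>N)\le\varepsilon,\qquad\limsup_N\mathbb E\tau/N\le1+\varepsilon.$$

Take the decision $a=m(Y)$. Structural Assumption 4 and dominated convergence give

$$R_N\to\mathbb E\operatorname{tr}(W(\theta)C_B)+O(\varepsilon^2).$$

**The dependence.** Condition on $B=b$. Given $Y=y$, compare the posterior of $\theta$ with the product of the panel marginals of $y-N^{-1/2}\zeta$. Bayes' formula gives

$$\mathcal D(\theta\mid Y,B=b)\le\mathcal D(\zeta)+\mathsf h(Y\mid B=b)-\mathsf h(\theta\mid B=b),$$

where $\mathsf h$ is differential entropy. The last term is finite, because $\theta$ has a bounded conditional density with compact support.

We have $\mathcal D(\zeta)\le\delta(C_b)$, since the logistic coordinates are independent. Also $Y\to\theta$ in $L^2$. Lower semicontinuity of relative entropy with respect to a fixed Gaussian then gives $\limsup_N\mathsf h(Y\mid B=b)\le\mathsf h(\theta\mid B=b)$. Thus $\limsup_ND_N\le\mathbb E\delta(C_B)$.

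The objective consequently has upper limit at most $\int v_\lambda\,d\pi+O(\varepsilon)$. Let $\varepsilon$ tend to zero sufficiently slowly with $N$, releasing nothing for the first few $N$. The resulting sequence is within budget, has $\mathbb E\tau_N\le(1+o(1))N$, and is separable when $\lambda=\infty$. Part (a) supplies the matching lower bound. ∎
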